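# Sharp Stability and Efficient Estimation of Independent Nonlinear Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent nonlinear component analysis transports the data to a standard normal vector by a Brenier map. The principal factor directions are then the eigenvectors of a matrix $\bar J$, equal to minus the expected logarithm of the map's Jacobian. Estimates of $\bar J$ were known to be consistent, at no specified rate, when this Jacobian is uniformly continuous with eigenvalues bounded away from zero and infinity. This paper places no condition on the map. For square-integrable densities on $\mathbb R^d$ with finite variance, we show that (i) $\bar J$ is differentiable in the density, with the same sharp moduli of continuity as the entropy; (ii) with i.i.d. data, a bias-corrected estimator is root-$n$ normal and efficient, given a density estimator with bounded $L^2$ norm and second moment and with squared Hellinger risk $o(1/(\sqrt n\ln n))$; (iii) for Gaussian data, that estimator has the same limit law as linear principal component analysis (PCA); and (iv) over $\beta$-Hölder densities with exponential tails and a fixed eigenvalue gap, the minimax rate for the leading factor directions is $n^{-1/2}+n^{-\beta/(\beta+d)}$, up to logarithms in the second term.

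## 1 Introduction

Principal components are estimated from samples, and their interpretation requires some idea of the sampling error. For linear PCA this is classical (Anderson (1963)), because the matrix being diagonalized is a sample average. For nonlinear factors the matrix can depend on the data in a much less transparent way.

Gunsilius and Schennach (2019, 2023), hereafter GS, construct independent nonlinear factors from the Brenier map $T$ that sends the data density $f$ to a standard normal. Their main results split the entropy of $f$ into directional contributions, show that the best $k$ directions are the leading eigenvectors of $\bar J=-E[\ln \partial T(Y)/\partial y']$, and prove that these eigenvectors can be estimated consistently. (These are Lemma 1 and Theorems 1 and 3 of the 2019 version, whose numbering we use.) The last theorem needs a uniformly consistent estimate of $T$, as well as a uniformly continuous Jacobian with eigenvalues bounded away from zero and infinity. It gives no rate, and GS leave the limiting distribution open. We know of no later work that supplies either.

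A small example shows that these conditions matter. Let $Y=(X,X^2-1+\sigma\varepsilon)$, where $\sigma>0$ and $X,\varepsilon$ are independent standard normals. This is a noisy version of the parabola with which GS motivate their method. A lower bound on the Jacobian would make $Y$ a Lipschitz function of a normal vector, and hence sub-Gaussian, which it is not. An upper bound on $\mathbb R^d$ similarly rules out all bounded data.

The purpose of this paper is to obtain rates and limit laws without any such condition. One might expect this to be impossible, since $\bar J$ involves second derivatives of the solution of a degenerate Monge–Ampère equation. We show that $\bar J$ nevertheless depends on the density as regularly as its own trace, which is the entropy up to a constant. It has a first-order expansion whose remainder is of order $h^2\ln(1/h)$ in the Hellinger distance $h$. The expansion is uniform over densities with bounded $L^2$ norm and second moment, and its order cannot be improved. For $\beta$-Hölder densities with exponential tails and an eigenvalue gap, we deduce that the factor directions can be estimated from i.i.d. data at the root-$n$ rate if $\beta>d$. We also show that no estimator achieves this rate uniformly if $\beta<d$.

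The argument combines (i) an identity linking relative entropy to pairs of Brenier maps (Kolesnikov (2004), Bogachev and Kolesnikov (2013)), (ii) operator concavity of the logarithm, which lets a trace control a matrix remainder, and (iii) a weak-type estimate for the linearized Monge–Ampère operator, obtained by the obstacle method of Ouyang, Spector, and Stockdale (2026) and Chen, Chewi, Lu, and Zhang (2026).

Section 2 gives an informal account, the formal results and the computation of the estimator. Section 3 relates them to earlier work, and Section 4 treats some examples. The Appendix contains the proofs.

## 2 Method

### 2.1 Outline

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the Lebesgue $L^p$ norm and $\preceq$ for the semidefinite order. Expectation and probability under a density $f$ are $E_f$ and $P_f$, and $\Phi$ is the standard normal density on $\mathbb R^d$. The Brenier map $T_f=\nabla c_f$ is the unique gradient of a convex function that transports $f$ to $\Phi$. Its Jacobian $J_f=\nabla^2c_f$ exists $f$-almost everywhere in the sense of Aleksandrov. Following GS, set

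$$\bar J[f]=-E_f\ln J_f,\qquad H_u[f]=\tfrac12\ln(2\pi e)+u'\bar J[f]u .$$

The contributions $H_u[f]$ sum over any orthonormal basis to the entropy $H[f]=-E_f\ln f$.

To compare two well-behaved densities $f$ and $g$, introduce the linear operators

$$S_g\xi=J_g^{-1/2}(\nabla^2\xi) J_g^{-1/2},\qquad L_g\xi=\operatorname{tr}S_g\xi-T_g\cdot\nabla\xi .$$

Take $\xi=c_f-c_g$, and divide the equation $f=\Phi(T_f)\det J_f$ by the same equation for $g$. This gives

$$\ln(f/g)=L_g\xi-r,\qquad r=q(S_g\xi)+\tfrac12\|\nabla\xi\|^2,\qquad q(S)=\operatorname{tr}S-\ln\det(I+S). \tag{1}$$

The nonlinear term $r$ is nonnegative and $L_g\xi$ has mean zero. The $L^1(g)$ norm of $r$ is therefore a relative entropy, which is of second order in $f-g$, however badly conditioned the Jacobians are.

It remains to pass from an $L^1$ error in $L_g\xi$ to an error in the whole matrix $S_g\xi$. Standard elliptic estimates would bring the eigenvalues of $J_g$ back into the constants. We use instead an estimate whose constant is the same for every $g$, at the price of one logarithm. This uniformity is what allows the passage to irregular densities.

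### 2.2 Main results

#### 2.2.1 Stability of the entropy decomposition

Let $\mathcal F_M$ be the set of densities with $\int f^2\le M$ and $\int\|y\|^2f(y)\,dy\le M$.

**Assumption 1** *The data density belongs to $\mathcal F=\bigcup_M\mathcal F_M$.*

This is implied by the hypotheses of Theorem 3 of GS. It allows $f$ to be discontinuous, unbounded or supported on a disconnected set. Unless stated otherwise, $C$ is a positive constant that depends only on $d$ and $M$ and may change from line to line.

**Lemma 1** *For $f\in\mathcal F_M$, we have $E_f\exp(\|\ln J_f\|/C)\le C$ and $H[f]=\frac d2\ln(2\pi e)+\operatorname{tr}\bar J[f]$. The map $f\mapsto\bar J[f]$ is continuous on $\mathcal F_M$ for the $L^1$ distance.*

By continuity, it suffices to prove uniform estimates on a dense class. Let $\mathcal G$ be the set of densities $g$ for which $g/\Phi$ is smooth, positive and constant outside a compact set. For $g\in\mathcal G$, let $\mathcal D_g$ be the set of $\xi\in W^{2,2}_{\rm loc}(\mathbb R^d)$ such that $\xi$, $\nabla\xi$ and $L_g\xi$ are in $L^2(g)$.

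**Lemma 2** *Let $g\in\mathcal G$ and $s\in L^2(g)$. The equation $L_g\xi=s-E_gs$ has a solution in $\mathcal D_g$, unique up to a constant. The matrix function $\mathcal R_gs=S_g\xi$ satisfies, for all $\lambda>0$,*

$$E_g\|\mathcal R_gs\|^2\le E_gs^2,\qquad P_g(\|\mathcal R_gs\|>\lambda)\le 4E_g|s|/\lambda .$$

Define $h(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\omega(t)=t\ln(e+1/t)$, with $\omega(0)=0$. The following is our central result.

**Theorem 1** *To each $f\in\mathcal F$ corresponds a symmetric-matrix-valued function $\Psi_f$, vanishing where $f$ does and satisfying $E_f\Psi_f=0$, with the following properties. For all $f,g\in\mathcal F_M$ and $h=h(f,g)$,*

$$\|\bar J[f]-\bar J[g]\|\le C\,\omega(\|f-g\|_1), \tag{2}$$

$$\Big\|\bar J[f]-\bar J[g]-2\int\Psi_g\sqrt g\,(\sqrt f-\sqrt g)\Big\|\le C\,h\,\omega(h), \tag{3}$$

$$\|\Psi_f\sqrt f-\Psi_g\sqrt g\|_2\le C\,\omega(h), \tag{4}$$

$$E_f\exp(\|\Psi_f\|/C)\le C. \tag{5}$$

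*Moreover, $\operatorname{tr}\Psi_f=-\ln f-H[f]$ holds $f$-almost everywhere. If $M\ge d$, none of (2), (3) and (4) remains true when $\omega$ is replaced by a function that is $o(\omega)$ at zero.*

**Remark** Applying (3) to $f(1+tv)$ and $f$, for bounded $v$ with $E_fv=0$, gives

$$\frac{d}{dt}\bar J[f(1+tv)]\Big|_{t=0}=E_f[\Psi_fv]. \tag{6}$$

Thus $\Psi_f$ is unique, and it is the efficient influence function of $\bar J$ in the model $\mathcal F$. The function $u'\Psi_fu$ plays the same role for $H_u$, so the additive decomposition of GS carries over to influence functions.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bar J[f]$, with orthonormal eigenvectors $u^1,\dots,u^d$. Let $\Pi_k[f]$ be the projection on the span of the first $k$ of them. A standard perturbation argument gives a robust form of Theorem 1 of GS.

**Corollary 1** *Let $f\in\mathcal F_M$ and $k<d$. Let $\hat u^1,\dots,\hat u^k$ be leading orthonormal eigenvectors of a symmetric matrix $\hat J$, let $\hat\Pi$ be the projection on their span, and put $\Delta=\|\hat J-\bar J[f]\|$. Then*

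$$0\le\sum_{j\le k}H_{u^j}[f]-\sum_{j\le k}H_{\hat u^j}[f]\le\sqrt{2k}\,\Delta,\qquad(\lambda_k-\lambda_{k+1})\|\hat\Pi-\Pi_k[f]\|\le2\Delta .$$

*In particular, the directions that are optimal for another density $g\in\mathcal F_M$ are within $C\omega(\|f-g\|_1)$ of maximizing the entropy criterion for $f$.*

#### 2.2.2 Relationship to linear PCA

The method of GS reduces to PCA for Gaussian data. The next result shows that the two also have the same influence function there. We denote by $D\ln_A[\,\cdot\,]$ the derivative of the matrix logarithm at $A$.

**Theorem 2** *Let $f\in\mathcal F$ have mean $\mu$ and covariance $\Sigma$. Then $\bar J[f]\preceq\frac12\ln\Sigma$. If $f$ is Gaussian, equality holds and*

$$\Psi_f(y)=\tfrac12D\ln_\Sigma[(y-\mu)(y-\mu)'-\Sigma].$$

The right-hand side is the influence function of $\frac12\ln\hat\Sigma$, where $\hat\Sigma$ is the sample covariance. At a Gaussian density, any efficient estimator of $\bar J$ therefore differs from $\frac12\ln\hat\Sigma$ by $o_p(n^{-1/2})$. To first order, allowing for nonlinearity costs nothing when none is present.

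#### 2.2.3 Asymptotics

Inequality (2) controls the plug-in estimator $\bar J[\hat f]$. To remove its first-order bias, we use a one-step correction with sample splitting, as in Schick (1986). Split $Y_1,\dots,Y_n$ into two halves and compute density estimates $\hat f_1,\hat f_2$, one from each. Let $\hat f_{(i)}$ be the estimate that does not use $Y_i$. With the truncation $[A]_K=A\min(1,K/\|A\|)$, define

$$\tilde J=\frac1n\sum_{i=1}^n\Big(\bar J[\hat f_{(i)}]+\big[\Psi_{\hat f_{(i)}}(Y_i)\big]_{K_n}\Big). \tag{7}$$

**Theorem 3** *Let $f\in\mathcal F_M$.*

*(i) If $\hat f$ is a random density with $\|\hat f-f\|_1\xrightarrow{p}0$ and $\int\hat f^2+\int\|y\|^2\hat f=O_p(1)$, then $\bar J[\hat f]\xrightarrow{p}\bar J[f]$. For i.i.d. data, the Gaussian kernel estimator satisfies these conditions whenever its bandwidth obeys $b_n\to0$ and $nb_n^d\to\infty$.*

*(ii) Let the data be i.i.d., let $\hat f_1,\hat f_2$ take values in $\mathcal F_M$, and put $r_n=n^{-1}+\max_lE\,h^2(\hat f_l,f)$. There is $C_0=C_0(d,M)$ such that, for $n\ge2$ and $K_n\ge C_0\ln n$,*

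$$E\Big\|\tilde J-\bar J[f]-\frac1n\sum_{i=1}^n\Psi_f(Y_i)\Big\|\le CK_nr_n. \tag{8}$$

*Hence $E\|\tilde J-\bar J[f]\|\le C(n^{-1/2}+K_nr_n)$.*

*(iii) Suppose, in addition to (ii), that $\sqrt nK_nr_n\to0$. Then $\sqrt n(\tilde J-\bar J[f])\xrightarrow{d}G$, a centered Gaussian matrix with the covariance of $\Psi_f(Y_1)$, and $\tilde J$ is efficient in the model $\mathcal F$. The sample second moments of the truncated terms in (7) estimate this covariance consistently. If $\lambda_j$ is simple, the corresponding eigenvalue and suitably signed eigenvector of $\tilde J$ satisfy*

$$\sqrt n(\tilde\lambda_j-\lambda_j)\xrightarrow{d}u^{j\prime}Gu^j,\qquad\sqrt n(\tilde u^j-u^j)\xrightarrow{d}\sum_{i\ne j}\frac{u^{i\prime}Gu^j}{\lambda_j-\lambda_i}\,u^i .$$

The first assertion of (i) does not use independence, so it also applies to time series. In (ii) and (iii), smoothness matters only through the accuracy of the density estimate.

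The resulting rate is essentially the best possible. Let $\mathcal H(\beta,B)$ be the set of densities with $\int e^{\|y\|/B}f\le B$ and $\beta$-Hölder norm at most $B$. The latter means that the derivatives of order up to $\ell=\lceil\beta\rceil-1$ are bounded by $B$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$. Let $\mathcal H_k(\beta,B)$ be the subset on which $\lambda_k-\lambda_{k+1}\ge1$.

**Theorem 4** *Let $1\le k<d$ and $\beta>0$, let $B$ exceed a constant depending on $d$ and $\beta$, and let the data be i.i.d. There are $c,C>0$, depending on $d,\beta,B$, such that for all large $n$*

$$c\Big(n^{-\frac12}+\frac{n^{-\frac{\beta}{\beta+d}}}{(\ln n)^{14\beta+6}}\Big)\le\inf_{\hat\Pi}\sup_{f\in\mathcal H_k(\beta,B)}E\|\hat\Pi-\Pi_k[f]\|\le C\Big(n^{-\frac12}+n^{-\frac{\beta}{\beta+d}}(\ln n)^{d+1}\Big),$$

*where the infimum is over all estimators. The same bounds hold for estimating $\bar J[f]$ over $\mathcal H(\beta,B)$. The upper bounds are attained by (7) with a suitable first stage. If $\beta>d$, this estimator satisfies Theorem 3(iii) at every $f\in\mathcal H(\beta,B)$.*

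### 2.3 Implementation

A first-stage estimate in $\mathcal F_M$ can be replaced by some $g\in\mathcal G\cap\mathcal F_{2M}$ within Hellinger distance $n^{-1/2}$. One truncates it, smooths it and mixes in a small multiple of $\Phi$. This changes $r_n$ by at most a constant factor. For such $g$, the proof of Theorem 1 gives the formula

$$\Psi_g=-\ln J_g-\bar J[g]-Z_g, \tag{9}$$

where $Z_g\in L^2(g)$ is the mean-zero matrix function determined by

$$E_g[Z_g\,L_g\xi]=E_g\,D\ln_{J_g}[\nabla^2\xi]\qquad\text{for all }\xi\in\mathcal D_g. \tag{10}$$

Once the Brenier map of $g$ is available, the correction is thus a linear problem. Choose test functions $\xi_1,\dots,\xi_N$, write $Z_g$ as a linear combination of the $L_g\xi_j$ and impose (10) for each $\xi_j$. The solution of these normal equations is the $L^2(g)$ projection of $Z_g$ on the span of the $L_g\xi_j$, and one Gram matrix serves for all entries.

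Our theorems concern exact solutions, and we do not analyze numerical error. The first stage used to prove Theorem 4 searches over a finite net and is not meant to be computationally efficient.

## 3 Discussion

The closest statistical work concerns functionals of a transport map or its potential. Kono (2026) derives influence functions from an elliptic equation, as we do in (10), and proves efficient central limit theorems in dimensions two and three. Related results are in González-Sanz, Mordant, and Sheng (2026) and González-Sanz, Sheng, Wu, and Avella Medina (2026). Kono assumes smooth densities that are bounded away from zero on smooth convex domains, as does the linearization theory of González-Sanz and Sheng (2024). The functional studied here is nonlinear in one further derivative of the potential, and Theorem 1 needs none of those assumptions. It does use the Gaussian target.

Stability estimates that allow irregular maps, such as those of Delalande and Mérigot (2023) and Letrouit and Manole (2026), control maps and potentials rather than Jacobians. De Philippis and Figalli (2013) prove convergence of Jacobians, without a rate, for densities bounded above and below. Proposition 2.4 of Bogachev and Kolesnikov (2013) bounds the mean of the term $r$ in (1) by relative entropy. This compares $J_f$ and $J_g$ to first order, and it is our starting point, but it does not provide a derivative or a second-order remainder.

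For $g=\Phi$, the weak-type bound in Lemma 2 is, up to its constant, Theorem 3.3 of Chen, Chewi, Lu, and Zhang (2026). The obstacle argument is theirs and that of Ouyang, Spector, and Stockdale (2026), and the underlying decomposition goes back to Brezis and Strauss (1973). We observe that it applies to $L_g$ uniformly in $g$ and use it to control the nonlinear equation.

The exponent $\beta/(\beta+d)$ is familiar from the estimation of entropy itself (Han, Jiao, Weissman, and Wu (2020)). Our lower bound uses moment-matching priors, following that paper and Lepski, Nemirovski, and Spokoiny (1999). A lower bound for the entropy concerns only the trace of $\bar J$, so the eigenvectors require a separate construction.

Finally, Hallin, Nordhausen, and Radojicic (2026) propose a different notion of transport-based principal components, to which our results do not apply.

## 4 Illustrative Examples

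**The noisy parabola.** The density of $(X,X^2-1+\sigma\varepsilon)$ is $\sigma^{-1}\phi(y_1)\phi((y_2-y_1^2+1)/\sigma)$, where $\phi$ is the univariate standard normal density. All its derivatives are bounded and its tails are exponential. For every $\beta$, it therefore lies in $\mathcal H(\beta,B)$ for some $B$. Taking $\beta>2$ gives efficient root-$n$ inference on $\bar J$ without knowledge of the parametric form. The same reasoning, with $\beta>d$, covers finite mixtures of nondegenerate normals and any bounded signal observed with independent nondegenerate Gaussian noise.

**Separated clusters.** Let $f$ be uniform on two disjoint closed balls, with centers and positive radii in a known compact set. The map $T_f^{-1}$ is discontinuous, because the support is disconnected. A parameter grid of mesh $1/n$ and fact (F5) of the Appendix give $r_n=O(\ln n/n)$. The normal limit in Theorem 3(iii) thus holds in this case too.

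## 5 Conclusion

On square-integrable densities with finite variance, the matrix that defines the independent nonlinear components has the same sharp moduli of continuity as the entropy. This yields consistency with no condition on the transport map, efficient inference when the density can be estimated well enough, and minimax rates up to logarithms over Hölder classes with exponential tails. The results concern the factor directions and their entropy contributions in fixed dimension. They do not give a root-$n$ rate for the map itself. The exact logarithmic factor in Theorem 4 for $\beta\le d$ remains open.

## A Proofs

We use the following known facts.

**(F1)** The map $T_f$ has an almost everywhere inverse $\nabla\psi$, where $\psi$ is finite and convex on $\mathbb R^d$. The distributional Hessian $D^2\psi$ is a positive semidefinite matrix measure. The density $A$ of its absolutely continuous part satisfies $A(T_f)=J_f^{-1}$, and $f=\Phi(T_f)\det J_f$, both $f$-almost everywhere (McCann (1995, 1997)). In particular, $\bar J[f]=E_\Phi\ln A$.

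**(F2)** If $f_m\to f$ weakly with bounded second moments, then $\nabla\psi_m\to\nabla\psi$ in $\Phi$-probability (Villani (2009), Corollary 5.23).

**(F3)** For $g\in\mathcal G$, the map $T_g$ is a smooth diffeomorphism of $\mathbb R^d$ and $\Lambda^{-1}I\preceq J_g\preceq\Lambda I$ for some $\Lambda=\Lambda(g)$. Indeed, a Brenier map to $\Phi$ is Lipschitz when $\nabla^2(-\ln g)$ is bounded above (Caffarelli (2000)). The Brenier map from $\Phi$ to a density proportional to $e^{-v}\Phi$, with $v\in C_c^\infty$, is Lipschitz (Colombo, Figalli, and Jhaveri (2017), Theorem 1.1). Brenier maps between smooth positive densities on $\mathbb R^d$ are smooth (Cordero-Erausquin and Figalli (2019)). None of our final constants depends on $\Lambda$.

**(F4)** The logarithm is operator monotone and operator concave. In an eigenbasis of a positive definite $A$ with eigenvalues $a_i$, the map $D\ln_A$ multiplies entry $(i,j)$ by $(\ln a_i-\ln a_j)/(a_i-a_j)$, read as $1/a_i$ if $a_i=a_j$ (Bhatia (1997), Chapter V).

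**(F5)** Given $N$ densities $g_1,\dots,g_N$, there is an estimator $\hat f$ with values among them such that, for $n$ i.i.d. draws from any $f$,
$$E\,h^2(\hat f,f)\le C\Big(\min_jh^2(g_j,f)+\frac{1+\ln N}{n}\Big),$$
with a universal $C$ (Birgé (2006)).

The function $\omega$ is increasing, and $t\le\omega(t)$ and $\omega(at)\le a\omega(t)$ for $a\ge1$. We also use the elementary implication

$$E_ge^{\|W\|/C}\le C\quad\Longrightarrow\quad E_g\big[(1+\|W\|^2)\mathbf 1\{\|W\|>K\}\big]\le C'e^{-K/C'}\ \text{ for all }K>0. \tag{11}$$

**Proof of Lemma 1.** Integrating by parts against cutoffs that increase to one gives

$$E_\Phi A\preceq V\equiv\int\Phi\,dD^2\psi=\int\nabla\psi(x)\,x'\,\Phi(x)\,dx. \tag{12}$$

By Cauchy–Schwarz, $E_f\operatorname{tr}J_f^{-1}\le\sqrt{dM}$. By (F1),

$$\operatorname{tr}\ln J_f=\ln f+\tfrac12\|T_f\|^2+\tfrac d2\ln2\pi. \tag{13}$$

The sum of the absolute eigenvalues of $\ln J_f$ is its trace plus twice the sum of their negative parts. Hence

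$$\|\ln J_f\|\le\ln(1+f)+\tfrac12\|T_f\|^2+\tfrac d2\ln2\pi+2d\ln(1+\operatorname{tr}J_f^{-1}).$$

A small multiple of each term has a bounded exponential moment under $f$, since $E_ff\le M$ and $T_f$ is standard normal. Hölder's inequality gives the first claim, and integrating (13) gives the second.

Now let $f_m\to f$ in $L^1$ within $\mathcal F_M$. With $a=1/(d+2)$, we have $|t\ln t|\le C(t^{1-a}+t^{3/2})$. The $L^2$ bound thus makes $f_m\ln f_m$ uniformly integrable on bounded sets. Outside the ball of radius $R$, Hölder's inequality gives

$$\int_{\|y\|>R}f_m^{3/2}\le \frac MR,\qquad\int_{\|y\|>R}f_m^{1-a}\le M^{1-a}\Big(\int_{\|y\|>R}\|y\|^{-2(d+1)}dy\Big)^a .$$

Both bounds vanish as $R\to\infty$, so $H[f_m]\to H[f]$ by Vitali's theorem. That is, the traces of $\bar J[f_m]$ converge to that of $\bar J[f]$.

By (F2) and the moment bound, $\nabla\psi_m\to\nabla\psi$ in $L^1_{\rm loc}$. The positive semidefinite measures $D^2\psi_m$ therefore converge vaguely to $D^2\psi$. Fix a unit vector $u$ and $\eta>0$. By Lusin's theorem, there is a compact set $Q$ with $P_\Phi(Q^c)\le\eta$ that is null for the singular part of $D^2\psi$ and on which $A$ is continuous and positive definite.

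For $x\in Q$, let $W(x)\succeq0$ be the gradient at $A(x)$ of the concave increasing function $A\mapsto u'(\ln A)u$. Extend $W$ to a continuous positive semidefinite function on $\mathbb R^d$. Concavity gives

$$\int_Qu'(\ln A_m-\ln A)u\,\Phi\le\int_Q\Phi\operatorname{tr}(W\,dD^2\psi_m)-\int_Q\Phi\operatorname{tr}(W\,dD^2\psi).$$

The right-hand side has nonpositive upper limit, because $Q$ is compact and the measures involved are nonnegative and converge vaguely. The integral over $Q^c$ is at most $C\sqrt\eta$, by the first claim. So every limit point of the bounded sequence $\bar J[f_m]$ is $\preceq\bar J[f]$. Since it has the same trace, it equals $\bar J[f]$. ■

**Proof of Lemma 2.** We drop the subscript $g$. The matrix $gJ^{-1}$ is $\Phi(T)$ times the cofactor matrix of $J$, whose rows are divergence free. It follows that $L\xi=g^{-1}\operatorname{div}(gJ^{-1}\nabla\xi)$. Since $g/\Phi$ is bounded above and below, $g$ satisfies a Poincaré inequality. By (F3), the Lax–Milgram theorem and interior elliptic regularity, $L\xi=s-Es$ has a solution in $\mathcal D$.

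For $\xi\in C_c^\infty$, put $z=(\nabla\xi)\circ T^{-1}$. Then $Dz=(\nabla^2\xi\,J^{-1})\circ T^{-1}$ and $\operatorname{div}z-x\cdot z=(L\xi)\circ T^{-1}$. Two integrations by parts give the classical identity

$$E_\Phi(\operatorname{div}z-x\cdot z)^2=E_\Phi\big[\|z\|^2+\operatorname{tr}(Dz\,Dz)\big].$$

In the original variables, it reads

$$E(L\xi)^2=E\|\nabla\xi\|^2+E\|S\xi\|^2. \tag{14}$$

By mollification, (14) and $EL\xi=0$ hold for compactly supported $\xi\in W^{2,2}$.

For general $\xi\in\mathcal D$, let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals one on the unit ball. Then

$$L(\chi_R\xi)=\chi_RL\xi+2\nabla\chi_R'J^{-1}\nabla\xi+\xi L\chi_R .$$

Since $T$ grows at most linearly, $L\chi_R$ is bounded uniformly in $R\ge1$. It vanishes on $\{\|y\|<R\}$, so $L(\chi_R\xi)\to L\xi$ in $L^2(g)$. Hence $EL\xi=0$ on $\mathcal D$ and, by Fatou's lemma, (14) holds there with $\ge$ in place of equality. This proves uniqueness and the $L^2$ bound.

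For the weak-type bound, suppose first that $Es=0$. Minimize

$$E\big[\tfrac12\nabla v'J^{-1}\nabla v+\lambda|v|+sv\big]$$

over $v\in W^{1,2}(g)$. This functional is convex and continuous. It is coercive by the Poincaré inequality, since $Es=0$ and $E|v|\ge|Ev|$. Let $v$ be a minimizer and $\Omega=\{v\ne0\}$. The subdifferential condition gives a function $\sigma$, with $|\sigma|\le1$ and $\sigma=\operatorname{sign}v$ on $\Omega$, such that

$$E\big[\nabla v'J^{-1}\nabla\eta+(s+\lambda\sigma)\eta\big]=0\qquad\text{for all }\eta\in W^{1,2}(g).$$

Thus $v\in\mathcal D$ and $Lv=s+\lambda\sigma$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, $\nabla v=0$ and $\nabla^2v=0$ almost everywhere outside $\Omega$. Consequently,

$$\lambda\sigma=-s\quad\text{and}\quad\mathcal Rs=-\mathcal R(\lambda\sigma)\qquad\text{a.e. outside }\Omega .$$

Take $\eta=\tanh(v/\delta)$, discard the nonnegative gradient term and let $\delta\downarrow0$. This yields $\lambda P(\Omega)\le E[|s|\mathbf 1_\Omega]$, and hence $E|\lambda\sigma|\le E|s|$. By the $L^2$ bound,

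$$P(\|\mathcal Rs\|>\lambda)\le P(\Omega)+\lambda^{-2}E(\lambda\sigma)^2\le2E|s|/\lambda .$$

Centering a general $s$ costs a further factor of two. ■

**Proof of Theorem 1.** We prove the inequalities on $\mathcal G$ in four steps and then pass to the limit.

*Step 1: the influence function on $\mathcal G$.* Let $g\in\mathcal G$. Integrating the weak-type bound over $\lambda\in(0,2)$ gives

$$E_g\min(\|\mathcal R_gs\|,2)\le C\omega(E_g|s|). \tag{15}$$

For symmetric $S$, put $\mathcal K_gS=D\ln_{J_g}[J_g^{1/2}SJ_g^{1/2}]$. In an eigenbasis of $J_g$, with eigenvalues $a_i$, this multiplies entry $(i,j)$ by $\sqrt{a_ia_j}(\ln a_i-\ln a_j)/(a_i-a_j)$. That number lies in $(0,1]$, and it equals one when $i=j$. Therefore

$$\|\mathcal K_gS\|\le\|S\|,\qquad\operatorname{tr}\mathcal K_gS=\operatorname{tr}S .$$

By Lemma 2 and the Riesz representation theorem, there is a symmetric matrix function $Z_g\in L^2(g)$ with

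$$E_g[Z_gs]=E_g[\mathcal K_g\mathcal R_gs]\qquad\text{for all }s\in L^2(g). \tag{16}$$

It has mean zero because $\mathcal R_g1=0$, and (16) is then equivalent to (10). Define $\Psi_g$ by (9).

Let $s$ be the indicator of $\{\pm(Z_g)_{ij}>t\}$, and suppose that $p=E_gs>0$. By (15), (16) and the $L^2$ bound,

$$tp\le E_g\|\mathcal R_gs\|\le C\omega(p)+\tfrac12E_g\|\mathcal R_gs\|^2\le C\omega(p).$$

Thus $p\le4e^{-t/C}$. With Lemma 1, this proves (5) on $\mathcal G\cap\mathcal F_M$.

*Step 2: an expansion for comparable densities.* Put $\rho(f,g)=\bar J[f]-\bar J[g]-E_f\Psi_g$. We claim that

$$\|\rho(f,g)\|\le C\omega(h^2)\qquad\text{if }f,g\in\mathcal G\text{ and }\tfrac1{16}\le f/g\le16. \tag{17}$$

Let $s=f/g-1$, so that $|s|\le15$ and $E_gs^2\le25h^2$. By (F3), $\xi=c_f-c_g$ belongs to $\mathcal D_g$. Write $S=S_g\xi$ and $q=q(S)$, so that $J_f=J_g^{1/2}(I+S)J_g^{1/2}$. Taking expectations in (1) gives

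$$E_gq\le E_gr=E_g[s-\ln(1+s)]\le Ch^2 .$$

Hence $w=L_g\xi-s=r+\ln(1+s)-s$ satisfies $E_g|w|\le Ch^2$. Moreover, $S=\mathcal R_gs+\mathcal R_gw$.

Apply the inequality $x-\ln(1+x)\ge x^2/(2+2|x|)$, valid for $x>-1$, to the eigenvalues of $S$. It gives $q\ge\|S\|^2/(2+2\|S\|)$, and so

$$(\|S\|-1)_+\le4q,\qquad\|S\|\le2\sqrt q+4q .$$

It follows that

$$\|\mathcal R_gw\|\le\min(\|\mathcal R_gw\|,2)+(\|S\|-1)_++(\|\mathcal R_gs\|-1)_+\le\min(\|\mathcal R_gw\|,2)+4q+\|\mathcal R_gs\|^2 .$$

By (15) and Lemma 2, $E_g\|\mathcal R_gw\|\le C\omega(h^2)$.

Let $\Gamma=\ln J_f-\ln J_g$. By operator concavity, $\mathcal K_gS-\Gamma\succeq0$. The trace of this matrix is $q$, so its norm is at most $q$. Consequently,

$$E_g\|\Gamma-\mathcal K_g\mathcal R_gs\|\le C\omega(h^2),\qquad E_g\|s\Gamma\|\le E_g\big[|s|(2\sqrt q+5q)\big]\le Ch^2 .$$

Finally, $\bar J[f]-\bar J[g]=-E_g[s\ln J_g]-E_g\Gamma-E_g[s\Gamma]$, while (9) and (16) give $E_f\Psi_g=-E_g[s\ln J_g]-E_g[\mathcal K_g\mathcal R_gs]$. Subtracting proves (17).

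*Step 3: inequality (4) for comparable densities.* Let $f,g\in\mathcal G\cap\mathcal F_M$ with $1/8\le f/g\le8$ and $h>0$. Put $U=\Psi_f-\Psi_g$. Its mean $E_gU=\int\Psi_f(g-f)$ has norm at most $Ch$, by (5) and Cauchy–Schwarz.

For $v\in C_c^\infty$ with $|v|\le1/4$, let $g_v=g(1+v-E_gv)\in\mathcal G$. Then $h^2(g_v,g)\le E_gv^2$ and

$$E_g[(U-E_gU)v]=\rho(g_v,g)-\rho(g_v,f)+\rho(g,f).$$

Each of the three pairs is covered by (17). Let $U_0$ be any entry of $U-E_gU$, and let $K=C_1\ln(e+h^{-2})$. If $C_1=C_1(d,M)$ is large enough, then

$$|E_g[U_0v]|\le C\omega(E_gv^2+h^2)\le K(E_gv^2+h^2).$$

By approximation in $L^2(g)$, this holds for every measurable $v$ with $|v|\le1/4$.

Take $v=U_0\mathbf 1\{|U_0|\le K\}/(4K)$ and set $a^2=E_g[U_0^2\mathbf 1\{|U_0|\le K\}]$. The inequality becomes $a^2/(4K)\le a^2/(16K)+Kh^2$, so $a\le3Kh$. By (5), (11) and the comparability of $f$ and $g$, a large enough $C_1$ also ensures

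$$E_g[U_0^2\mathbf 1\{|U_0|>K\}]+E_f[\|\Psi_f\|^2\mathbf 1\{\|\Psi_f\|>K\}]\le Ch^2 .$$

Hence $\|U\sqrt g\|_2\le CKh$. Splitting according to whether $\|\Psi_f\|\le K$ also gives $\|\Psi_f(\sqrt f-\sqrt g)\|_2\le CKh$. Since $Kh\le C\omega(h)$, inequality (4) follows for this pair.

*Step 4: arbitrary pairs in $\mathcal G\cap\mathcal F_M$.* For $t\in[0,1]$, put

$$w_t=(1-t)\sqrt g+t\sqrt f,\qquad g_t=w_t^2/\|w_t\|_2^2 .$$

Here $\|w_t\|_2^2=1-t(1-t)h^2\in[1/2,1]$. Hence $g_t\in\mathcal G\cap\mathcal F_{4M}$ and $h(g_t,g_{t'})\le\sqrt2\,|t-t'|h$.

Partition $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le j_0$. The densities at adjacent points have ratio in $[1/8,8]$. This includes the two end intervals if $j_0$ is large, because $f/g$ is bounded above and below. Step 3 then gives

$$\|\Psi_f\sqrt f-\Psi_g\sqrt g\|_2\le C\sum_{j\ge1}\omega(2^{-j}h)\le Ch\sum_{j\ge1}2^{-j}\big(j+\ln(e+1/h)\big)\le C\omega(h),$$

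which is (4).

As $t'\to t$, we have $g_{t'}/g_t=1+(t'-t)\dot g_t/g_t+O(|t'-t|^2)$ uniformly in $y$, and $\dot g_t/g_t$ is bounded. By (17), $t\mapsto\bar J[g_t]$ is therefore differentiable, with the bounded derivative

$$\int\Psi_{g_t}\dot g_t=\frac2{\|w_t\|_2}\int\Psi_{g_t}\sqrt{g_t}\,(\sqrt f-\sqrt g).$$

The derivative of the normalizing constant drops out because $E_{g_t}\Psi_{g_t}=0$. By (4) and (5), this expression differs from $2\int\Psi_g\sqrt g(\sqrt f-\sqrt g)$ by at most $C(h\omega(h)+h^3)$. Integrating over $t$ proves (3).

For (2), use the path $p_t=(1-t)g+tf$, along which the derivative is likewise $\int\Psi_{p_t}(f-g)$. Let $\tau=\|f-g\|_1>0$. Since $|f-g|\le p_t/(t(1-t))$, (5) and (11) bound the norm of this derivative by

$$K\tau+\frac{Ce^{-K/C}}{t(1-t)}$$

for every $K>0$. Choose $K=C\ln\big(e+1/(\tau t(1-t))\big)$ and integrate over $t$ to obtain $C\omega(\tau)$.

*Step 5: general densities.* Given $f\in\mathcal F_M$, truncation, mollification and mixing with $\Phi$ produce $g_m\in\mathcal G\cap\mathcal F_{2M}$ with $g_m\to f$ in $L^1$. By (4), $\Psi_{g_m}\sqrt{g_m}$ converges in $L^2$ to a limit that does not depend on the sequence or on $M$. The limit vanishes on $\{f=0\}$, because

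$$\int_{\{f=0\}}\|\Psi_{g_m}\|^2g_m\le C\,P_{g_m}(f=0)^{1/2}\to0 .$$

We may thus write it as $\Psi_f\sqrt f$, with $\Psi_f=0$ on $\{f=0\}$. The mean-zero property and (2)–(4) pass to the limit, using Lemma 1 for $\bar J$. Fatou's lemma along an almost everywhere convergent subsequence gives (5). Taking traces in (6) and using Lemma 1 gives $E_f[v\operatorname{tr}\Psi_f]=-E_f[v\ln f]$ for all bounded centered $v$. This identifies $\operatorname{tr}\Psi_f$.

*Step 6: sharpness.* Let $g$ and $\tilde g$ be uniform on $[0,1]^d$ and $[-1,0]^d$, and let $f=(1-t)g+t\tilde g$. These densities lie in $\mathcal F_d$. As $t\downarrow0$, we have $\|f-g\|_1=2t$, $h^2\sim t$ and $H[f]-H[g]\sim t\ln(1/t)$. Also $\operatorname{tr}\Psi_g=0$, while $\|\sqrt f\operatorname{tr}\Psi_f\|_2\sim\sqrt t\ln(1/t)$. The traces alone thus attain the orders in (2), (3) and (4). ■

**Proof of Corollary 1.** Write $\Pi=\Pi_k[f]$. The loss in the criterion is $\operatorname{tr}(\bar J[f](\Pi-\hat\Pi))$. Since $\operatorname{tr}(\hat J(\Pi-\hat\Pi))\le0$, the loss is at most $\Delta\|\Pi-\hat\Pi\|\le\sqrt{2k}\,\Delta$. It is at least

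$$\lambda_k\operatorname{tr}(\Pi(I-\hat\Pi))-\lambda_{k+1}\operatorname{tr}((I-\Pi)\hat\Pi)=\tfrac12(\lambda_k-\lambda_{k+1})\|\Pi-\hat\Pi\|^2 .$$

Both inequalities follow. The last assertion follows from (2). ■

**Proof of Theorem 2.** Let $X\sim\Phi$ and $Y=\nabla\psi(X)$. The matrix $V$ in (12) is symmetric and positive definite, and it equals $\operatorname{Cov}(Y,X)$. Hence $0\preceq\operatorname{Var}(Y-VX)=\Sigma-V^2$. By (F4) and Jensen's inequality,

$$\bar J[f]=E_\Phi\ln A\preceq\ln V=\tfrac12\ln V^2\preceq\tfrac12\ln\Sigma .$$

If $f$ is Gaussian, then $J_f=\Sigma^{-1/2}$ and equality holds. In that case, let $\Sigma_t$ be the covariance of $f(1+tv)$, for bounded centered $v$. The matrix $\frac12\ln\Sigma_t-\bar J[f(1+tv)]$ is positive semidefinite for small $t$ of either sign and vanishes at $t=0$. Its derivative at zero therefore vanishes. By (6),

$$E_f[\Psi_fv]=\tfrac12D\ln_\Sigma\big[E_f\big[((Y-\mu)(Y-\mu)'-\Sigma)v\big]\big]$$

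for all such $v$, which gives the formula. ■

**Proof of Theorem 3.** (i) Apply (2) on the event $\hat f\in\mathcal F_{M'}$, whose probability is eventually close to one if $M'$ is large. The kernel estimator is $L^1$ consistent for every density (Devroye (1983)). It also satisfies $E\int\hat f^2\le M+C/(nb_n^d)$ and $E\int\|y\|^2\hat f\le M+db_n^2$.

(ii) By the continuity in (4), $\Psi_g(y)$ can be chosen jointly measurable in $(g,y)$. Condition on one half of the sample and call its estimate $g$. Put $K=K_n$, $W=[\Psi_g]_K$ and $\bar h=h(f,g)+n^{-1/2}$. By (5) and (11), we can choose $C_0\ge1$ so that $\|(W-\Psi_g)\sqrt g\|_2\le C/n$. We also have $\omega(h(f,g))\le\omega(\bar h)\le CK\bar h$.

Integrate $W$ against the identity $f=g+2\sqrt g(\sqrt f-\sqrt g)+(\sqrt f-\sqrt g)^2$ and apply (3). This gives

$$\|\bar J[g]+E_fW-\bar J[f]\|\le CK\bar h^2 .$$

Next, by (4),

$$\|(W-\Psi_f)\sqrt f\|_2\le\|W(\sqrt f-\sqrt g)\|_2+\|(W-\Psi_g)\sqrt g\|_2+\|\Psi_g\sqrt g-\Psi_f\sqrt f\|_2\le CK\bar h. \tag{18}$$

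On the other half of the sample, the terms $\bar J[g]+W(Y_i)-\bar J[f]-\Psi_f(Y_i)$ are thus conditionally i.i.d., with mean $O(K\bar h^2)$ and standard deviation $O(K\bar h)$. The conditional expected norm of their average is at most $CK(\bar h^2+\bar hn^{-1/2})\le CK\bar h^2$. Taking expectations and combining the two halves gives (8). The risk bound follows from (5).

(iii) The limit law follows from (8) and the central limit theorem. Bounded centered scores form a dense linear subspace of the centered functions in $L^2(f)$. Efficiency therefore follows from (6), (8) and Lemma 25.23 of van der Vaart (1998), by which an estimator is efficient exactly when it is asymptotically linear in the efficient influence function.

Since $r_n\ge1/n$, the hypothesis implies $K_n=o(\sqrt n)$ and hence $K_n^2r_n\to0$. By (18), the truncated terms differ from $\Psi_f(Y_i)$ by $o(1)$ in mean square, so their sample second moments are consistent. The last claims follow from the delta method and the first-order perturbation formulas for a simple eigenvalue. ■

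**Proof of Theorem 4.** By Corollary 1, it suffices to prove the upper bound for $\bar J$ and the lower bound for $\Pi_k$.

*Upper bound.* Here constants depend on $d,\beta,B$. We have $\mathcal H(\beta,B)\subset\mathcal F_{2B^3}$. Put $R=\lceil B\ln n\rceil$ and $\tau=n^{-\beta/(\beta+d)}$. Every member of the class has mass at most $B/n$ outside $[-R,R]^d$. On each unit cube, the Hölder ball has a sup-norm $\tau$-net of log-cardinality at most $C\tau^{-d/\beta}=Cn\tau$ (van der Vaart and Wellner (1996), Theorem 2.7.1).

The class therefore contains an $L^1$ net of radius $CR^d\tau$ and log-cardinality at most $CR^dn\tau$. Since $h^2(f,g)\le\|f-g\|_1$, (F5) gives $r_n\le C\tau(\ln n)^d$. Apply Theorem 3 with $K_n=C_0\ln n$. If $\beta>d$, then $\sqrt nK_nr_n\to0$.

*The lower bound $n^{-1/2}$.* Take the centered Gaussian with covariance $\operatorname{diag}(e^{-2},e^{-4},\dots,e^{-2d})$ and its rotation by the angle $n^{-1/2}$ in the $(k,k+1)$ plane. Both lie in $\mathcal H_k(\beta,B)$ for large $B$. Their relative entropy is $O(1/n)$ and their projections are at distance of order $n^{-1/2}$. Le Cam's two-point argument gives the bound.

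*The nonparametric lower bound.* From here on, constants depend only on $d$ and $\beta$, and $n$ is large. Set

$$K=\lceil\ln n\rceil,\quad m=4dK,\quad\nu=m^{14},\quad\delta=1/\lceil n^{1/(\beta+d)}\rceil,\quad\epsilon=(\delta/\nu)^{\beta/d},\quad N=\delta^{-d}.$$

*(a) A base density.* Let $\chi$ be a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Fix a smooth, even, compactly supported density that vanishes on $[-2,2]$, and let $\kappa_i$ be its dilation by the factor $e^{3(d-i)}$. Define

$$p_i(t)=\epsilon\phi(\epsilon t)\chi(t)+\alpha\kappa_i(t),\qquad f_0(y)=\prod_{i=1}^dp_i(y_i),$$

where $\alpha=1-O(\epsilon)$ makes $p_i$ a density. The Brenier map $\nabla c_0$ of $f_0$ acts coordinatewise. By symmetry, it equals $\epsilon y$ on $[-1,1]^d$. The matrix $\bar J[f_0]$ is diagonal, with entries $H[p_i]-\frac12\ln(2\pi e)$. Since $H[p_i]\to H[\kappa_i]$, its consecutive gaps tend to $3$.

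*(b) Perturbations.* Fix $a\in C_c^\infty((0,1)^d)$ with $0\le a\le1$ and $a=1$ on $[1/4,3/4]^d$. Let $v=(e_k+e_{k+1})/\sqrt2$, where the $e_i$ are the coordinate vectors, and put

$$w(z)=(1-\nu^{-1/2})\,a(z)\cos(\nu v\cdot z),\qquad b=-\nu^{-2}w .$$

Then $\nabla^2b=w\,vv'+O(1/\nu)$, so $\|\nabla^2b\|\le1-\frac12\nu^{-1/2}$.

Divide $[0,1]^d$ into $N$ cubes $Q_j=y^j+\delta[0,1]^d$. For $\theta\in[-1,1]^N$, the function

$$c_\theta(y)=c_0(y)+\epsilon\delta^2\sum_j\theta_j\,b\big((y-y^j)/\delta\big)$$

is convex. Its gradient maps $Q_j$ diffeomorphically onto $\epsilon Q_j$. Indeed, when extended by $\epsilon y$ outside $Q_j$, it is the gradient of a smooth uniformly convex function on $\mathbb R^d$. Define $f_\theta=f_0$ outside the cubes and, for $y=y^j+\delta z\in Q_j$,

$$f_\theta(y)=\epsilon^d\,\Phi\big(\epsilon y+\epsilon\delta\theta_j\nabla b(z)\big)\det\big(I+\theta_j\nabla^2b(z)\big). \tag{19}$$

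Then $f_\theta$ is a density with Brenier map $\nabla c_\theta$, and the mass of each $Q_j$ does not depend on $\theta$. The derivatives of order $l$ of $f_\theta-f_0$ are $O(\epsilon^d(\nu/\delta)^l)=O((\nu/\delta)^{l-\beta})$. Hence all the $f_\theta$ lie in $\mathcal H(\beta,B)$ for a large enough $B$ that does not depend on $n$.

*(c) Effect on the projection.* Put $F(t)=\int\det(I+t\nabla^2b)\ln(I+t\nabla^2b)\,dz$. Its integrand is uniformly bounded, because $\det A\,\ln A$ is bounded on $0\prec A\preceq2I$. The terms in $\ln\epsilon$ cancel by conservation of mass, so (19) gives

$$\bar J[f_\theta]-\bar J[f_0]=-\Phi(0)\,\epsilon^d\Big(\frac1N\sum_jF(\theta_j)+O(\epsilon^2)\Big).$$

This is $O(\epsilon^d)$, so $f_\theta\in\mathcal H_k(\beta,B)$. Let $\gamma\to3$ be the $k$-th gap of $\bar J[f_0]$. First-order perturbation of the projection has error $O(\epsilon^{2d})$, and $d\ge2$. Therefore

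$$\Pi_k[f_\theta]_{k,k+1}=-\frac{\Phi(0)\,\epsilon^d}{\gamma}\Big(\frac1N\sum_jF_{k,k+1}(\theta_j)+O(\epsilon^2)\Big). \tag{20}$$

By (F4), the logarithm is $2\nu^{1/2}$-Lipschitz on matrices $\succeq\frac12\nu^{-1/2}I$. Replacing $\nabla^2b$ by $w\,vv'$ thus gives, uniformly in $|t|\le1$,

$$F_{k,k+1}(t)=\tfrac12\int(1+tw)\ln(1+tw)\,dz+O(m^{-7}).$$

*(d) Two priors.* Under the prior $\pi_\pm$, let the $\theta_j$ be independent copies of $\cos\vartheta$, where $\vartheta$ has density $(1\pm\cos m\vartheta)/\pi$ on $[0,\pi]$. The two laws of $\theta_j$ have the same moments of order less than $m$.

Use the series $(1+x)\ln(1+x)=x+\sum_{l\ge2}(-x)^l/(l(l-1))$ and the fact that $m$ is even. The prior means of $F_{k,k+1}(\theta_j)$ differ by

$$\sum_{l\ge m,\ l\text{ even}}\frac{2^{-l}}{l(l-1)}\binom{l}{(l+m)/2}\int w^l\,dz+O(m^{-7}).$$

Every term of the sum is nonnegative. For $l=m^2$, Stirling's formula gives $2^{-l}\binom l{(l+m)/2}\ge c/m$. Averaging the cosine over full periods inside $[1/4,3/4]^d$ also gives $\int w^l\,dz\ge c/m$. The difference of means is therefore at least $cm^{-6}$.

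The quantities $N^{-1/2}$ and $\epsilon^2$ are polynomially small in $n$. By (20) and Chebyshev's inequality, the entry $\Pi_k[f_\theta]_{k,k+1}$ lies, with probability tending to one, in one interval under $\pi_+$ and in another under $\pi_-$. The distance between the two intervals is at least $c\epsilon^dm^{-6}$.

*(e) The priors cannot be distinguished.* Condition on which cube, if any, contains each observation. The law of these labels does not depend on $\theta$. Each cube has mass at most $\epsilon^d\delta^d\le1/n$. The probability that some cube holds more than $K$ observations is thus at most $N/(K+1)!$, which tends to zero.

By (19), the conditional density of an observation in $Q_j$, in the variable $z$, is a bounded function not involving $\theta$ multiplied by

$$\exp\big(-\epsilon^2\delta\theta_j\,y\cdot\nabla b-\tfrac12\epsilon^2\delta^2\theta_j^2\|\nabla b\|^2\big)\det(I+\theta_j\nabla^2b).$$

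The exponent is $O(\delta)$. Expanding the exponential to order $d$, this density is uniformly within $O(\delta^{d+1})$ of a polynomial in $\theta_j$ of degree at most $3d$. The joint density of at most $K$ observations in $Q_j$ is then within $O(K\delta^{d+1})$, in $L^1$, of a polynomial in $\theta_j$ of degree at most $3dK<m$. That polynomial has the same mean under both priors.

Given the labels, the two mixture laws are products over the cubes, and they agree outside the cubes. Their total variation distance is hence at most

$$N/(K+1)!+O(NK\delta^{d+1})\to0 .$$

The two error probabilities of any test between $\pi_+$ and $\pi_-$ therefore sum to at least $1-o(1)$. Apply this to the test that selects the interval in (d) closest to $\hat\Pi_{k,k+1}$. Under one of the priors, the estimation error is at least $\frac12c\epsilon^dm^{-6}$ with probability at least $\frac12-o(1)$. Since $\epsilon^dm^{-6}$ is of order $n^{-\beta/(\beta+d)}(\ln n)^{-14\beta-6}$, the lower bound follows. ■
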